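# The regularity of optimal clusters: low noise, simple singularities and fast rates for pairwise dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partitions that minimize the expected within-cluster dissimilarity among all measurable partitions of a domain of $\mathbb R^d$, $d\ge2$. Statistical analyses of this criterion assume that these partitions are regular. We show that regularity follows from optimality. For every Lipschitz dissimilarity and every density bounded above and below, each optimal partition satisfies the low-noise condition with exponent one and has finite perimeter. For two clusters, the low-noise condition characterizes the boundaries that can occur. Under mild smoothness of the dissimilarity, the boundary between two cells has no singular point in the plane. For analytic dissimilarities in $\mathbb R^3$, its possible singularities are exactly the sign-changing ones of types A, D and E. Finally, for almost every distribution, empirical risk minimization over all partitions has excess risk $O_{\mathbb P}(1/n)$, with no complexity assumption and no bias term.

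*Keywords:* Cluster analysis; Pairwise dissimilarity; Low-noise condition; Free boundary; Simple singularities; Fast rates

## 1. Introduction

A common way of segmenting a population into $K$ groups is to minimize the expected dissimilarity between two observations of the same group. For the related $K$-means criterion, optimal cells are Voronoi polyhedra described by $Kd$ numbers, and the refined statistical theory rests on this description [17,1,13]. For a general dissimilarity no such description is available. Optimal cells need not be convex (see the two rings in [10]), and it is not clear a priori that they are better than measurable.

Clémençon [9] analyzed pairwise criteria by means of $U$-processes and met this difficulty with three hypotheses. The search is restricted to a class of partitions of controlled complexity. The resulting bias is bounded by assuming that optimal cells have finite perimeter. Rates faster than $n^{-1/2}$ are derived from a growth condition on the risk, which he points out may be hard to verify. This leaves a basic question: what do optimal clusters look like, and when are such hypotheses true?

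We answer it for all Lipschitz dissimilarities and all densities bounded above and below on a bounded connected domain. We require neither the triangle inequality, nor a Hilbertian representation, nor continuity of the density.

- Every optimal partition satisfies a low-noise condition of Mammen–Tsybakov type [15] and has finite perimeter (Theorem 1).
- This condition determines the singularities of the boundary between two cells. There are none in the plane. For analytic dissimilarities in dimension three, they are the simple singularities (Theorem 2). These results are sharp (Proposition 1).
- For almost every distribution, the risk grows quadratically away from finitely many minimizers, and in the analytic case the singularities disappear (Theorem 3). Unrestricted empirical risk minimization then converges at rate $1/n$ (Theorem 4).

To our knowledge, earlier structural results concern special dissimilarities, such as the squared Euclidean distance or the distance on the line [6]. Risk bounds for general criteria have been obtained over restricted classes [7,9,14]. Bender and Krauthgamer [4] recently proved the worst-case rate $n^{-1/2}$ for the unrestricted optimal *value*, and our Lemma 4 is a localized relative of their matching argument.

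Three other ideas come from neighboring fields. Second variations were used to exclude planar singularities in unstable free boundary problems [16,8], where the potential solves an elliptic equation; here it solves none. The recognition of simple singularities through weights and finiteness of a volume is classical [2,12,18]. Generic quadratic growth is a known theme in finite-dimensional optimization [11].

Section 2 sets out the notations. Section 3 establishes the low-noise property, Section 4 draws its geometric consequences, and Section 5 deals with fast rates. Proofs are given in the Appendix.

## 2. Theoretical background

### 2.1. Probabilistic setup and first notations

Let $\mathcal O\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected, let $\mathcal X$ be its closure, and fix $K\ge2$. The following assumptions hold throughout.

**(A1)** The dissimilarity $D:\mathcal X^2\to\mathbb R_+$ is Lipschitz and symmetric, and vanishes exactly on the diagonal.

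**(A2)** The distribution $\mu$ is carried by $\mathcal O$, where it has a density with values in $[a,b]$, $0<a\le b<\infty$.

Apart from the Lipschitz property, (A1) is the definition of a dissimilarity in [9]. After rescaling, $D\le1$ and $D$ is 1-Lipschitz in each variable. We call $D$ *analytic* if it is real-analytic on a neighborhood of $\mathcal X^2$. An example is the Gaussian dissimilarity $1-e^{-|x-y|^2}$.

For signed measures we write $D\sigma(x)=\int D(x,y)\sigma(dy)$ and $D(\sigma,\sigma')=\int D\sigma\,d\sigma'$. For $K$-tuples of signed measures we set

$$\|\nu\|=\sum_k|\nu_k|(\mathcal X),\qquad Q(\nu,\nu')=\sum_kD(\nu_k,\nu'_k),\qquad Q(\nu)=Q(\nu,\nu).$$

Thus $|Q(\nu)|\le\|\nu\|^2$. Lebesgue measure is denoted by $\mathrm{vol}$ and Hausdorff measures by $\mathcal H^s$.

### 2.2. Clustering risk, potentials and margin

A *labeling* is a measurable map $q=(q_1,\dots,q_K)$ from $\mathcal X$ to the probability simplex. Partitions are the labelings with $\{0,1\}$-valued coordinates. The *clustering risk* is $W(q)=Q(q\mu)$. For a partition, this is the criterion of [9]:

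$$W(q)=\mathbb E\big[D(X,X')\,\mathbb I\{X,X'\text{ lie in the same cell}\}\big],$$

where $X,X'$ are independent with law $\mu$. The set of labelings is weak\* compact in $L^\infty(\mu)$ and $W$ is weak\* continuous on it. Hence the minimum $W^*$ is attained.

Given a minimizer $q^*$, define its *potentials* and *regrets* by

$$u_k=D(q_k^*\mu),\qquad c_k=u_k-\min_lu_l.$$

Its *margin* $m(x)$ is the second smallest of $c_1(x),\dots,c_K(x)$. The differences $u_k-u_l$ are 1-Lipschitz, and so are $c_k$ and $m$. Differentiating $W$ along segments issued from $q^*$ shows that $c_kq_k^*=0$ almost everywhere. Therefore, for every labeling $q$,

$$W(q)-W^*=2L(q)+Q(\nu),\qquad L(q)=\int\sum_kc_kq_k\,d\mu,\quad\nu=(q-q^*)\mu.\tag{1}$$

### 2.3. Grids

Consider a grid of open cubes of diameter $h$. Its *pieces* are the nonempty intersections $G$ of these cubes with $\mathcal O$. Their closures cover $\mathcal X$. For $\nu$ carried by the pieces, let $\pi\nu=(\nu_k(G))_{G,k}$. Moving the mass of each piece to one of its points gives

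$$\max_k\|D\nu_k\|_\infty\le|\pi\nu|_1+h\|\nu\|,\tag{2}$$

$$|Q(\nu)-Q(\nu')|\le2h\big(\|\nu\|^2+\|\nu'\|^2\big)+|\pi\nu-\pi\nu'|_1\big(\|\nu\|+\|\nu'\|\big).\tag{3}$$

## 3. Optimality implies low noise

In classification, the low-noise condition restricts the distribution. In clustering, the potentials are produced by the optimal partition itself, and the condition holds automatically.

**Theorem 1.** *There is $\Lambda<\infty$, depending only on $\mathcal O,D,K,a,b$, such that every optimal labeling satisfies*

$$\mu\{m\le t\}\le\Lambda t\qquad\text{for all }t\ge0.\tag{4}$$

*It coincides almost everywhere with the partition into the open cells*

$$\mathcal C_k=\{x\in\mathcal O:\ u_k(x)<u_l(x)\text{ for all }l\ne k\}.$$

*The masses $\mu(\mathcal C_k)$ and the potentials $u_k$ are bounded below by a positive constant with the same dependence. Moreover, $\mathcal H^{d-1}(\mathcal O\setminus\bigcup_k\mathcal C_k)\le C_d\Lambda/a$, so the cells have finite perimeter in $\mathcal O$.*

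The mechanism is an exchange of unequal masses. Suppose that a small ball contains many points that are nearly indifferent between their cell and another one. We remove them from their cell and admit a much smaller mass along a distant part of its boundary. The isoperimetric inequality makes this admission cheap, and the interaction between the two moves lowers the risk.

**Corollary 1.** *Let $q^*$ be optimal, let $q$ be any labeling, and set $\nu=(q-q^*)\mu$.*

(i) *If at each point $q$ uses only labels with regret at most $t$, then $\|\nu\|\le2\Lambda t$ and $W(q)-W^*\le(2\Lambda+4\Lambda^2)t^2$.*

(ii) *We have $\|\nu\|^2\le16\Lambda L(q)$.*

(iii) *For the grid with $h=1/(32\Lambda)$, we have $W(q)-W^*\ge\|\nu\|^2/(16\Lambda)-|\pi\nu|_1^2$.*

**Proof.** In (i), $q=q^*$ outside $\{m\le t\}$, so $\|\nu\|\le2\Lambda t$ and $L(q)\le\Lambda t^2$. Now apply (1). For (ii), splitting according to whether $m\le t$ gives $\|\nu\|\le2\Lambda t+2L(q)/t$, and we optimize over $t$. Assertion (iii) follows from (1), (ii) and (3) with $\nu'=0$. □

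**Remark 1** (*Bias*)**.** Give each grid piece a label of zero regret at one of its points. By (i), partitions made of pieces of diameter $h$ approximate $W^*$ within $O(h^2)$, uniformly over the distributions satisfying (A2).

**Remark 2** (*Finite Dimensionality*)**.** By (iii), two optimal partitions whose cells have the same masses in the pieces of one fixed grid coincide. These finitely many masses play the part that the centers play for $K$-means.

## 4. The geometry of optimal boundaries

Fix an optimal partition. Let $\Sigma$ be the set of points of $\mathcal O$ at which exactly two potentials $u_j,u_k$ are minimal and which lie in $\overline{\mathcal C_j}\cap\overline{\mathcal C_k}$. For $K=2$, this is the whole common boundary of the two cells in $\mathcal O$. A point of $\Sigma$ is *singular* if $\nabla u_j=\nabla u_k$ there, and $S$ denotes the set of singular points. Away from $S$, the set $\Sigma$ is a hypersurface as smooth as the potentials.

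The potentials are $C^2$ whenever $D$ is. They are also $C^2$ for $D(x,y)=|x-y|^\gamma$, $\gamma\ge1$, whose second derivatives are locally integrable since $d\ge2$.

**Theorem 2.**

(i) *Suppose that the potentials are $C^2$ in $\mathcal O$. Then $S$ has finite $\mathcal H^{d-2}$ measure near each point of $\Sigma$. If $d=2$, then $S$ is empty.*

(ii) *If $D$ is analytic, then $S$ has dimension at most $d-3$.*

(iii) *If $D$ is analytic and $d=3$, then each singular point is isolated. In suitable analytic coordinates around it, $\pm(u_j-u_k)$ is one of the sign-changing polynomials in the following list:*

$$\begin{array}{ll}\mathsf A_l\ (l\ge1):& x^2\pm y^2\pm z^{l+1},\\ \mathsf D_l\ (l\ge4):& x^2+y^2z\pm z^{l-1},\\ \mathsf E_6:& x^2+y^3\pm z^4,\\ \mathsf E_7:& x^2+y^3+yz^3,\\ \mathsf E_8:& x^2+y^3+z^5.\end{array}$$

The proof uses optimality only through (4). The next result shows that, for two clusters, nothing more can be extracted from it in general.

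**Proposition 1** (*Converse*)**.** *Let $f$ be Lipschitz on $\mathcal X$, take both signs in $\mathcal O$, and satisfy $\mathrm{vol}\{x\in\mathcal O:|f(x)|\le t\}\le Ct$ for all $t\ge0$. Then there are $D$ and $\mu$ satisfying (A1) and (A2) whose unique optimal partition into two cells is $\{f>0\},\{f<0\}$. The difference of the potentials is a nonzero multiple of $\tanh(Nf)$ for some $N>0$. If $f$ is $C^\infty$ or analytic near $\mathcal X$, then so is $D$.*

**Corollary 2** (*Sharpness*)**.** *Every singularity allowed by Theorem 2(iii) occurs for some analytic dissimilarity. For $d\ge3$, the set $S$ can have dimension $d-3$ with $D$ analytic, and positive $\mathcal H^{d-2}$ measure with $D$ of class $C^\infty$.*

## 5. Fast rates of convergence

### 5.1. Quadratic growth for almost every distribution

Consider the following property of a distribution $\mu$.

**Condition QG.** The set $\mathcal Q^*$ of optimal labelings is finite, and there is $\eta>0$ such that every labeling satisfies

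$$W(q)-W^*\ge\eta\min_{q^*\in\mathcal Q^*}\|(q-q^*)\mu\|^2.$$

This is an integrated form of condition FR$(1/2)$ of [9], imposed on all labelings and allowing several minimizers.

To give a meaning to "almost every distribution", let $\phi_1,\phi_2,\dots$ be linearly independent continuous functions whose span is dense in $C(\mathcal X)$. Let $\theta_1,\theta_2,\dots$ be independent real random variables with densities, such that $g=\sum_i\theta_i\phi_i$ converges uniformly almost surely. Let $\mu_g$ be the probability measure proportional to $e^g\mu$. The perturbation $g$ may be Gaussian, or bounded by an arbitrarily small constant.

**Theorem 3.** *For every $\mu$ satisfying (A2) and every such $g$, the following hold almost surely.*

(i) *The distribution $\mu_g$ satisfies QG.*

(ii) *If $D$ is analytic, every optimal partition for $\mu_g$ is transversal: whenever the potentials $u_j$, $j\in J$, agree at a point, their gradients there are affinely independent. In particular, $S$ is empty and at most $d+1$ cells meet at any point.*

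### 5.2. Empirical minimization over all partitions

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. Among all $K^n$ ways of labeling the sample, let $\hat q$ minimize the $U$-statistic

$$\widehat W_n=\frac2{n(n-1)}\sum_{i<j}D(X_i,X_j)\,\mathbb I\{X_i,X_j\text{ have the same label}\}.$$

The partition $\widehat{\mathcal P}_n$ assigns each $x\in\mathcal X$ to a label minimizing $\hat u_k(x)=D(\hat q_k\mu_n)(x)$. Ties are broken by fixed rules. Recall that the Rand distance $d_R$ between two partitions is the probability that exactly one of them separates $X$ from $X'$.

**Theorem 4.** *Suppose that $\mu$ satisfies QG, as almost every distribution does by Theorem 3. There is $C=C(\mu,D,K)$ such that, for all $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$W(\widehat{\mathcal P}_n)-W^*\le C\,\frac{\log(2/\delta)}n,\qquad\min_{q^*\in\mathcal Q^*}d_R(\widehat{\mathcal P}_n,q^*)\le C\sqrt{\frac{\log(2/\delta)}n}.$$

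**Remark 3** (*Comparison*)**.** Under FR$(1/2)$, Theorem 4 of [9] gives the rate $n^{-2/3}$ over a finite class assumed to contain the optimum. Here the benchmark is the minimum over all measurable partitions, and the procedure has no tuning parameter. The constant depends on $\mu$, so there is no conflict with the minimax lower bound of order $n^{-1/2}$ in [9].

## 6. Conclusion

Under (A1) and (A2), the hypotheses of the pairwise theory can be dispensed with. Finite perimeter and low noise always hold, quadratic growth holds almost always, and the rate $1/n$ then requires no restriction on the candidate partitions. Our constants come from compactness arguments, and their dependence on $d$ and $K$ remains to be determined. We have described junctions of three or more cells only for almost every distribution and analytic $D$, and we have not addressed the computation of $\hat q$.

## Appendix. Technical proofs

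### Proof of Theorem 1

*Step 1: no label is rare.* Let $\sigma\le\mu$ be a positive measure of mass at least $v>0$. By (A2), half of its mass lies at distance at least some $r(v)>0$ from any given point. By (A1) and compactness, $D\sigma\ge\kappa(v)>0$ on $\mathcal X$.

Write $\mu_k=q_k^*\mu$ and choose $j$ with $\mu_j(\mathcal X)\ge1/K$. Since $c_jq_j^*=0$, for every $k$ we have

$$\mu_k(\mathcal X)\ge\int u_k\,d\mu_j\ge\int u_j\,d\mu_j\ge\kappa(1/K)/K=:v.$$

Hence also $u_k\ge\kappa(v)$.

*Step 2: mass can be admitted cheaply, away from any given point.* Fix $z\in\mathcal X$. As $d\ge2$, the open set $\mathcal O\setminus\{z\}$ is connected. Choose a smooth connected domain $\Omega$, with compact closure in this set, such that $b\,\mathrm{vol}(\mathcal O\setminus\Omega)\le v/2$. For each $k$, both $q_k^*$ and $1-q_k^*$ then have $\mu$-integral at least $v/2$ over $\Omega$.

For $0<s\le1$, put

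$$w=(1-c_k/s)_+,\qquad\zeta=(1-q_k^*)\,\mathbb I\{c_k\le s\},\qquad M(s)=\int_\Omega\zeta\,d\mu.$$

Almost everywhere, $w=1$ where $q_k^*>0$. Also $0\le w-q_k^*\le\zeta$ and $|\nabla w|\le s^{-1}\mathbb I\{0<c_k<s\}\le\zeta/s$. Consequently

$$q_k^*(x)\big(1-q_k^*(y)\big)\le|w(x)-w(y)|+\zeta(y).$$

Integrate over $\Omega^2$ with respect to $\mu\otimes\mu$. The $L^1$ Poincaré inequality on $\Omega$ and (A2) give $v^2/4\le CM(s)/s$. Thus

$$M(s)\ge\gamma s\qquad(0<s\le1),\tag{5}$$

where $\gamma\in(0,1]$ depends only on $z,\mathcal O,D,K,a,b$.

*Step 3: the exchange.* Let $2\delta=\min_{\overline\Omega}D(z,\cdot)>0$ and $\epsilon=\delta\gamma/4$. Let $B_z$ be the intersection of $\mathcal X$ with the open ball about $z$ of diameter $\delta\epsilon/4$. Then $D\ge\delta$ on $B_z\times\Omega$ and $D\le\delta\epsilon/4$ on $B_z^2$.

Let $\beta$ be the restriction of $\mu_k$ to $B_z\cap\{m\le t\}$, and suppose that its mass $p$ is positive. Take $s=\epsilon p/\gamma\le1$. By (5), we can scale down $\zeta\mu|_\Omega$ to a measure $\alpha$ of mass $\epsilon p$.

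Define $q$ from $q^*$ by two moves. Give the mass $\alpha$ to label $k$, taking it proportionally from the other labels. Give the mass $\beta$, at each point, to the best label other than $k$. Then $L(q)\le\epsilon ps+pt$.

We have $\nu_k=\alpha-\beta$, and $\nu_l=\beta_l-\alpha_l$ for $l\ne k$, where the positive measures $\alpha_l$ and $\beta_l$ sum to $\alpha$ and $\beta$. Since $D\ge0$,

$$Q(\nu)\le2\big[D(\alpha,\alpha)+D(\beta,\beta)-D(\alpha,\beta)\big].$$

The left side of (1) is nonnegative, so

$$\delta\epsilon p^2\le D(\alpha,\beta)\le\epsilon^2p^2+\frac{\delta\epsilon}4p^2+\frac{\epsilon^2}\gamma p^2+pt\le\frac34\delta\epsilon p^2+pt.$$

Therefore $p\le4t/(\delta\epsilon)$. Summing over $k$ and over a finite cover of $\mathcal X$ by sets $B_z$ proves (4).

*Step 4: perimeter.* The set $T=\mathcal O\cap\{m=0\}=\mathcal O\setminus\bigcup_k\mathcal C_k$ is null, which identifies $q^*$. Let $T'\subset T$ be compact, and take a maximal $2r$-separated subset of $T'$. For small $r$, the open balls of radius $r$ about its points are disjoint and lie in $\mathcal O\cap\{m\le r\}$. By (4), there are at most $C_d\Lambda r^{1-d}/a$ of them. The balls of radius $2r$ cover $T'$, and the bound on $\mathcal H^{d-1}(T)$ follows. □

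### Proof of Theorem 2

Near a point of $\Sigma$ we have $m=|f|$, where $f=u_j-u_k$ takes both signs in every neighborhood of the point. Thus, in some neighborhood $U$,

$$\mathrm{vol}(U\cap\{|f|\le t\})\le Ct.\tag{6}$$

This property is preserved by local changes of coordinates.

**Lemma 1.** *Let $f$ be $C^2$ on a neighborhood $U$ of $0\in\mathbb R^2$, with $f(0)=0$ and $\nabla f(0)=0$. Unless its Hessian at $0$ is definite, $t^{-1}\mathrm{vol}(U\cap\{|f|\le t\})\to\infty$ as $t\to0$.*

**Proof.** If the Hessian is degenerate, a rotation gives $f=\lambda x_1^2+o(|x|^2)$. For any fixed $M$ and small $t$, we then have $|f|\le t$ on the rectangle $|x_1|\le\sqrt{t/(2|\lambda|+2)}$, $|x_2|\le M\sqrt t$.

If the Hessian is indefinite, $f$ has a zero on every circle of radius $r\le r_0$, and $|\nabla f|\le Cr$ on that circle, with $C\ge1$. For $r\ge\sqrt t$, the circle contains an arc of length $t/(Cr)$ on which $|f|\le t$. Integration over $r$ gives an area of order at least $t\log(1/t)$. □

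*Assertion (i).* On the ball of radius $r$ about a singular point, $|f|\le Cr^2$. By (6), a disjoint family of such balls has $O(r^{2-d})$ members, which bounds $\mathcal H^{d-2}$. If $d=2$, Lemma 1 forces a definite Hessian at any singular point. Then $f$ has constant sign nearby, a contradiction.

*Assertion (ii).* Locally, $S$ is semianalytic, hence a finite union of analytic manifolds [5]. By (i), their dimensions are at most $d-2$. Suppose that one has dimension $d-2$, and straighten it to $\{0\}\times V\subset\mathbb R^2\times\mathbb R^{d-2}$. By (6), Fubini's theorem and Fatou's lemma, some $w\in V$ satisfies

$$\liminf_{t\to0}t^{-1}\mathrm{vol}_2\{|f(\cdot,w)|\le t\}<\infty.$$

By Lemma 1, the Hessian in the first two variables is definite at $(0,w)$, and therefore nearby. Since $f$ and $\nabla f$ vanish on $\{0\}\times V$, the function $f$ does not change sign near $(0,w)$. This is a contradiction.

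**Lemma 2.** *Let $f$ be analytic near $0\in\mathbb R^3$ and satisfy (6). Give the coordinates positive weights with sum $1$. If every monomial of $f$ has weight at least $1$, then $f$ does not change sign near $0$.*

**Proof.** Let $\Delta_t$ multiply each coordinate by $t$ raised to its weight. Its Jacobian is $t$. As $t\to0$, the functions $t^{-1}f\circ\Delta_t$ converge locally uniformly to the part $f_0$ of $f$ of weight one. By (6) and Fatou's lemma, $\{|f_0|<1\}$ has finite volume in $\mathbb R^3$.

Suppose that $f_0(x_0)=0$ with $x_0\ne0$, and let $B$ be a small ball about $x_0$. We claim that $\mathrm{vol}(B\cap\{|f_0|<t\})\ge ct$ for small $t$. If $\nabla f_0(x_0)\ne0$, this follows from the implicit function theorem. Otherwise $f_0$ and $\nabla f_0$ vanish along the curve $s\mapsto\Delta_sx_0$, and $|f_0|<t$ in a tube of radius $c'\sqrt t$ around it.

By the claim, each set $\Delta_{1/t}B$ meets $\{|f_0|<1\}$ in volume at least $c$. Infinitely many of these sets are disjoint, which is impossible. So $f_0$ has no zero in the connected set $\mathbb R^3\setminus\{0\}$ and has constant sign there. By uniform convergence on the unit sphere, $f$ has that sign in a punctured neighborhood of $0$. □

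*Assertion (iii).* Lemma 2 with weights $(\frac13,\frac13,\frac13)$ shows that the Hessian at a singular point is nonzero. We use the splitting lemma and the first steps of the classification of critical points [2]. They state that, up to sign and an analytic change of coordinates:

- If the Hessian has rank at least two, $f$ is of type $\mathsf A_l$ or equals $x^2\pm y^2$.
- If it has rank one, $f=x^2+f_1(y,z)$ with $f_1$ of order at least three. If the cubic part of $f_1$ is nonzero and is not a cube, $f$ is of type $\mathsf D_l$ or equals $x^2+y^2z$.
- If that cubic part is $y^3$, then $f$ is of type $\mathsf E_6$, $\mathsf E_7$ or $\mathsf E_8$ according as $z^4$, $yz^3$ or $z^5$ is the first of these three monomials to occur in $f_1$.

Two cases are not covered by these statements. If the cubic part vanishes, Lemma 2 applies with weights $(\frac12,\frac14,\frac14)$. If it is $y^3$ and none of the three monomials occurs, Lemma 2 applies with weights $(\frac12,\frac13,\frac16)$. Both cases are therefore excluded.

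Finally, $x^2+y^2$ does not change sign, while $x^2-y^2$ and $x^2+y^2z$ would give a segment in $S$, contrary to (ii). Only the listed forms remain, and each has an isolated critical point. □

### Proof of Proposition 1

Let $s=\operatorname{sign}f$. Let $\mu$ have constant density on each of $\{f>0\}$ and $\{f<0\}$, with mass $1/2$ on each. We write $\mu(\cdot)$ for integrals.

Choose polynomials $\chi_\pm$ with $\mu(\chi_\pm s)=0$ and $\pm\mu(\chi_\pm^2s)>0$. To obtain them, approximate in $L^2(\mu)$ a nonzero function of mean zero supported on one side, and subtract a small multiple of a fixed polynomial that is not orthogonal to $s$.

For large $N$, set

$$\psi=\tanh(Nf),\qquad\Phi(x)=x-\psi(x)\frac{\int y\,s(y)\,\mu(dy)}{\mu(|\psi|)},\qquad\Psi=(\psi,\ \Phi/N,\ \epsilon\chi).$$

Here $\chi\in\{\chi_+,\chi_-\}$ and $\epsilon\ge0$ are chosen so that $\mu(|\Psi|^2s)=0$. Since $\mu(\psi^2s)\to0$, we have $\epsilon\to0$ as $N\to\infty$.

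The map $\Psi$ is injective. Hence $D(x,y)=|\Psi(x)-\Psi(y)|^2$ satisfies (A1) and has the required smoothness; we do not rescale it here. By construction,

$$D(s\mu)=-2\mu(|\psi|)\,\psi.$$

With $\sigma=q_1-q_2$, minimizing $W$ amounts to minimizing $E(\sigma)=D(\sigma\mu,\sigma\mu)$ over $|\sigma|\le1$. As $N\to\infty$, $D$ tends to $2-2s\otimes s$ in $L^1(\mu\otimes\mu)$. So $E(\sigma)\to2\mu(\sigma)^2-2\mu(s\sigma)^2$ uniformly in $\sigma$. After a possible change of sign, the minimizers therefore satisfy $\delta:=\mu(|\sigma-s|)\to0$.

For large $N$, we have $D\le5$, $\mu(|\psi|)\ge1/2$ and $\mu\{|\psi|\le t\}\le C't/N$ for $t\le1/2$. Taking $t=6\delta$ gives

$$\mu(|\psi|\,|\sigma-s|)\ge6\delta\,(\delta-12C'\delta/N)\ge3\delta^2.$$

It follows that

$$E(\sigma)-E(s)=4\mu(|\psi|)\,\mu(|\psi|\,|\sigma-s|)+E(\sigma-s)\ge6\delta^2-5\delta^2.$$

Hence $\delta=0$ for every minimizer. □

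### Proof of Corollary 2

Each listed polynomial $f$ has weight one for suitable positive weights whose sum $\varsigma$ exceeds $1$. The sums are $1+\frac1{l+1}$, $1+\frac1{2(l-1)}$, $\frac{13}{12}$, $\frac{19}{18}$ and $\frac{31}{30}$, respectively.

Let $\mathcal O=(-1,1)^3$, and define $\Delta_t$ from these weights. The gradient of $f$ does not vanish on the closure of $\mathcal O\setminus\Delta_{1/2}\mathcal O$. In this shell, $\{|f|\le t\}$ therefore has volume at most $Ct$ for all $t$. Summing over its dilates gives

$$\mathrm{vol}(\mathcal O\cap\{|f|\le t\})\le\sum_{i\ge0}2^{-i\varsigma}\,C2^it\le C't,$$

and Proposition 1 applies.

In $(-1,1)^d$, take $f=x_1^2+x_2^2-\chi(x_3)$. Each slice of $\{|f|\le t\}$ in the first two variables has area at most $2\pi t$. The choice $\chi(x_3)=x_3^2$ gives dimension $d-3$. A smooth $\chi\ge0$ that vanishes exactly on a Cantor set of positive length gives $\mathcal H^{d-2}(S)>0$. □

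### Proof of Theorem 3

It suffices to work on the event $\|g\|_\infty\le R$ for a fixed $R$. Normalizing a measure does not change its optimal labelings.

Call $(g,q)\in C(\mathcal X)\times L^1(\mu;\mathbb R^K)$ an *optimal pair* if $\|g\|_\infty\le R$ and $q$ is optimal for $e^g\mu$. Optimal pairs form a closed set. To each we attach $\rho=qe^g\mu$ and $u=(D\rho_k)_k$. By Theorem 1, there are constants $\underline u>0$ and $C_0\ge1$ such that any two optimal pairs satisfy

$$u_k\ge\underline u,\qquad\|\rho\|\le C_0,\qquad\|(q'-q)e^{g'}\mu\|\le C_0\|u'-u\|_\infty.\tag{7}$$

For the last inequality, note that $q'=q$ wherever the margin computed from $u$ exceeds $2\|u'-u\|_\infty$.

Let $\Lambda$ be valid in (4) for all $\mu_g$ with $\|g\|_\infty\le R$. Set $C_1=(4+6C_0)(C_0+1)$, and fix a grid with

$$h\le\frac1{6C_0},\qquad h(1+C_0+C_1)\le\frac{\underline u}{2K},\qquad h<\frac1{8\Lambda}.$$

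The *type* of an optimal pair is $I=\{(G,k):\rho_k(G)>0\}$. There are finitely many types. Let $e_k$ be the $k$th basis vector of $\mathbb R^K$.

**Lemma 3.** *Let $\mathcal B$ be a Borel set of optimal pairs of the same type $I$, and let $k$ be a label. Suppose that, for each $(g,q)\in\mathcal B$ and all sufficiently small $\tau>0$, no $(g',q')\in\mathcal B$ satisfies*

$$\|\rho'-\rho\|\le C_1\tau\quad\text{and}\quad\|u'-u+\tau u_ke_k\|_\infty\le\frac{\underline u\,\tau}{2K}.\tag{8}$$

*Then, almost surely, the random function $g$ is not the first coordinate of a member of $\mathcal B$.*

**Proof.** Projections of Borel sets are universally measurable. By separability, it suffices to treat the part of $\mathcal B$ in some neighborhood $\mathcal U$ of a given member $(g_0,q_0)$, with measure $\rho_0$ and cells $\mathcal C_l$.

For $\phi$ in the span of the indicators of the sets $G\cap\mathcal C_l$, $(G,l)\in I$, we have $\|\phi\rho_0\|=|\pi(\phi\rho_0)|_1$. Approximating these indicators in $L^1(\mu)$, we obtain a subspace $F\subset\operatorname{span}\{\phi_i\}$ of dimension $\#I$ on which

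$$\|\phi\rho_0\|\le\tfrac32|\pi(\phi\rho_0)|_1,\qquad\|\phi\|_\infty\le C_F\|\phi\rho_0\|.$$

Take two pairs in $\mathcal B\cap\mathcal U$ with $\phi=g'-g\in F$, and write

$$\rho'-\rho=\sigma+\nu,\qquad\sigma=q(e^{g'}-e^g)\mu,\quad\nu=(q'-q)e^{g'}\mu.$$

We have $\|\sigma-\phi\rho_0\|\le\epsilon\|\phi\|_\infty$, where $\epsilon\to0$ as $\mathcal U$ shrinks. For small $\mathcal U$, therefore, $\|\sigma\|\le2|\pi\sigma|_1$ and $\|\phi\|_\infty\le2C_F\|\sigma\|$. Put $y=\pi\rho$ and $y'=\pi\rho'$, both in $\mathbb R^I$. By (7) and (2),

$$\|\sigma\|+\|\nu\|\le2|y'-y|_1+3\|\nu\|\le(2+3C_0)|y'-y|_1+3C_0h\big(\|\sigma\|+\|\nu\|\big).$$

Hence

$$\|\sigma\|+\|\nu\|\le(4+6C_0)|y'-y|_1.\tag{9}$$

Fix a translate of $F$. Let $Y\subset\mathbb R^I$ consist of the vectors $y$ of the pairs in $\mathcal B\cap\mathcal U$ whose first coordinate lies in this translate. By (9), $g$ is a well-defined Lipschitz function of $y\in Y$.

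We next show that $Y$ is null. Given $y\in Y$, obtain $\tilde\rho$ from $\rho$ by multiplying $\rho_k$ by $1-\tau$. Suppose that $y'\in Y$ and $|y'-\pi\tilde\rho|_1<h\tau$. Then $|y'-y|_1\le(C_0+1)\tau$, and (9) gives the first part of (8). Inequality (2), applied to $\rho'-\tilde\rho$, gives the second. So, for all small $\tau$, the closure $\overline Y$ misses an open ball of radius $h\tau$ centered within $C_0\tau$ of $y$. No point of $Y$ is thus a density point of $\overline Y$, and $Y$ is Lebesgue null.

As $\dim F=\#I$, the Lipschitz image of $Y$ is null in the chosen translate of $F$. The space $F$ lies in the span of finitely many $\phi_i$, whose coefficients have a joint density and are independent of the others. Fubini's theorem concludes. □

*Step 1: ties stay close to the cells.* Fix a type $I$ and $(G,k)\notin I$. Let $\mathcal B$ be the Borel set of optimal pairs of type $I$ for which $u_k$ is minimal among the potentials at some $x_0\in\overline G$.

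If (8) holds, then $u_k'(x_0)<u_l'(x_0)$ for all $l\ne k$. The same is then true on a nonempty open subset of $G$, so $(g',q')$ is not of type $I$. Lemma 3 applies. Almost surely, every optimal partition for $\mu_g$ therefore satisfies

$$c_k(x)=0\ \Longrightarrow\ \operatorname{dist}(x,\mathcal C_k)\le h.\tag{10}$$

*Step 2: second differences of the optimal value.* Let $V(g)=\min_qQ(qe^g\mu)$, a continuous function of $g$. Along a line of direction $\phi_i$, it is an infimum of functions whose second derivatives are locally bounded, uniformly in $q$. It is thus locally the sum of a concave function and a quadratic, and has a second-order expansion almost everywhere. By Fubini's theorem, almost surely there are finite constants $B_i$ with

$$V(g+\tau\phi_i)+V(g-\tau\phi_i)-2V(g)\ge-B_i\tau^2\qquad(|\tau|\le1,\ i\ge1).$$

Fix a $g$ for which this and (10) hold. Until the end of Step 3, write $\mu$ for $\mu_g$. Let $q^*$ be optimal and set $J_i(q)=Q(\phi_iq\mu,q\mu)$. Bound the first value above by using $q$, and the second by using $q^*$. This gives

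$$W(q)-W^*+2\tau\big(J_i(q)-J_i(q^*)\big)+B_i'\tau^2\ge0\qquad(|\tau|\le1),$$

and hence

$$|J_i(q)-J_i(q^*)|\le B_i''\sqrt{W(q)-W^*}.\tag{11}$$

*Step 3: quadratic growth.* Suppose that there is a sequence of labelings $q$ such that $\nu=(q-q^*)\mu$ satisfies $0<\|\nu\|\to0$ and $W(q)-W^*=o(\|\nu\|^2)$. Along a subsequence, $\nu/\|\nu\|$ converges weakly to some $\omega$ with $\|\omega\|\le1$. By (1) and Corollary 1(ii),

$$L(q)=O(\|\nu\|^2),\qquad Q(\omega)\le-\frac1{8\Lambda}.\tag{12}$$

Since $\sum_k\int c_k\,d|\nu_k|=L(q)$, the measure $\omega_k$ is carried by $\{c_k=0\}$. Moreover,

$$J_i(q)-J_i(q^*)=Q(\phi_iq^*\mu,\nu)+\int\phi_i\sum_kc_kq_k\,d\mu+Q(\phi_i\nu,\nu).$$

The last two terms are $O(\|\nu\|^2)$. Dividing by $\|\nu\|$ and using (11), we find

$$\int\phi_i\sum_kq_k^*\,D\omega_k\,d\mu=0\qquad\text{for all }i.$$

Thus the 1-Lipschitz function $D\omega_k$ vanishes on $\mathcal C_k$. By (10), its absolute value is at most $h$ on the support of $\omega_k$. So $|Q(\omega)|\le h<1/(8\Lambda)$, contradicting (12).

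The risk therefore grows quadratically in an $L^1$ neighborhood of each minimizer. Any sequence with $W\to W^*$ has a subsequence converging weak\* to a minimizer. That minimizer is $\{0,1\}$-valued by Theorem 1, so the convergence holds in $L^1$. It follows that $\mathcal Q^*$ is compact and discrete, hence finite. It also follows that $W-W^*$ is bounded away from zero outside these neighborhoods. This proves (i).

*Step 4: transversality.* Let $D$ be analytic. Fix a type $I$, a set $J$ of labels and $k\in J$. For an optimal pair, consider

$$H(x,\lambda)=\sum_{j\in J}\lambda_ju_j(x),\qquad\text{where }\sum_{j\in J}\lambda_j=0.$$

Let $\mathcal B$ be the Borel set of pairs of type $I$ for which $H$ has a critical point in the compact set

$$Z=\{(x,\lambda):\ x\in\mathcal X,\ |\lambda|=1,\ |\lambda_k|\ge K^{-1/2}\}.$$

As $H$ is linear in $\lambda$, it vanishes at such a point. Every failure of transversality belongs to one of these finitely many sets $\mathcal B$.

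Suppose that two members of $\mathcal B$ satisfy (8). At the critical point of $H'$, we then have

$$|\nabla H|\le C\tau,\qquad\frac{\underline u\,\tau}{2\sqrt K}\le|H|\le C\tau.$$

The Łojasiewicz gradient inequality [5] provides $c>0$ and $\vartheta<1$, depending on $H$, such that $|\nabla H|\ge c|H|^\vartheta$ at the points of $Z$ where $|H|$ is small. For small $\tau$ this is a contradiction. Lemma 3 proves (ii). □

### Proof of Theorem 4

Fix a grid, with $h$ to be chosen below. Almost surely, all sample points lie in its pieces. For $q^*\in\mathcal Q^*$ and an array $\xi=(\xi_{G,k})$, let $r^\xi$ be the partition that assigns $x\in G$ to the first label minimizing $c_k(x)+\xi_{G,k}$. We identify $q^*$ with $r^0$.

Let $\varepsilon_n$ be the maximum, over $q^*\in\mathcal Q^*$, of

$$\sup_\xi|\pi(r^\xi\mu_n)-\pi(r^\xi\mu)|_1,\qquad\sup_t|(\mu_n-\mu)\{m\le t\}|,\qquad\max_k\|D(q_k^*\mu_n)-u_k\|_\infty.$$

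The first two quantities involve VC classes, since the sets concerned are preimages of orthants under fixed maps. The third involves bounded functions that depend in a Lipschitz way on a parameter in $\mathcal X$. Standard maximal inequalities [19] and the bounded differences inequality give

$$\varepsilon_n\le C_h\sqrt{\log(2/\delta)/n}$$

with probability at least $1-\delta$. It thus suffices to bound the excess risk by $C\varepsilon_n^2$ and the Rand distance by $C\varepsilon_n$. Both are at most $1$, so we may assume that $\varepsilon_n\le h$.

**Lemma 4.** *Let $q^*\in\mathcal Q^*$, $\hat y=\pi(\hat q\mu_n)$ and $\hat L=\int\sum_kc_k\hat q_k\,d\mu_n$. There is a labeling $q$ with $|\pi(q\mu)-\hat y|_1\le\varepsilon_n$ and $L(q)\le\hat L$.*

**Proof.** Let $\Gamma(\xi)=\int\min_k(c_k+\xi_{G(x),k})\,d\mu$, where $G(x)$ is the piece containing $x$. Define $\hat\Gamma$ in the same way from $\mu_n$. Differentiating pointwise along the segment from $0$ to $\xi$ gives $\Gamma(\xi)=\int_0^1\langle\xi,\pi(r^{t\xi}\mu)\rangle\,dt$, and likewise for $\hat\Gamma$. Therefore

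$$\Gamma(\xi)-\varepsilon_n|\xi|_\infty\le\hat\Gamma(\xi)\le\hat L+\langle\xi,\hat y\rangle.$$

The function $\varphi(y)=\min\{L(q):|\pi(q\mu)-y|_1\le\varepsilon_n\}$, with $\min\emptyset=\infty$, is proper, convex and lower semicontinuous. It satisfies $\inf_y\{\varphi(y)+\langle\xi,y\rangle\}=\Gamma(\xi)-\varepsilon_n|\xi|_\infty$. By Fenchel–Moreau duality,

$$\varphi(\hat y)=\sup_\xi\big\{\Gamma(\xi)-\varepsilon_n|\xi|_\infty-\langle\xi,\hat y\rangle\big\}\le\hat L.\qquad\square$$

*Localization.* Since $D$ vanishes on the diagonal, the definition of $\hat q$ gives $Q(\hat q\mu_n)\le Q(q^*\mu_n)$. Two applications of (3) show that the labeling $q$ of Lemma 4 has $W(q)\le W^*+8h+4\varepsilon_n$. By QG, a minimizer $q^\circ$ nearest to $q$ satisfies

$$|\pi(q^\circ\mu)-\hat y|_1\le h+\sqrt{12h/\eta}.$$

For absolutely continuous $\nu$, we have $|\pi\nu|_1\to\|\nu\|$ as $h\to0$. Since $\mathcal Q^*$ is finite, for small $h$ at most one minimizer satisfies the last display. So $q^\circ$ does not depend on the minimizer used in Lemma 4. We now apply that lemma with $q^*=q^\circ$, so that $q^*$ is nearest to $q$.

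*The main inequality.* Set $\nu=(q-q^*)\mu$, $\hat\nu=(\hat q-q^*)\mu_n$ and $T=\hat L^{1/2}+\varepsilon_n$. Below, $C$ does not depend on $h$. Corollary 1(ii), and its proof applied to $\mu_n$, give

$$\|\nu\|+\|\hat\nu\|\le CT.$$

Also $|\pi\nu-\pi\hat\nu|_1\le2\varepsilon_n$. By (1) and QG, $2L(q)+Q(\nu)\ge\eta\|\nu\|^2\ge-\eta Q(\nu)$, so that $Q(\nu)\ge-2\hat L/(1+\eta)$. Combining this with (3) and the optimality of $\hat q$, we obtain

$$\begin{aligned}0\ge Q(\hat q\mu_n)-Q(q^*\mu_n)&\ge2\hat L-2\varepsilon_n\|\hat\nu\|+Q(\hat\nu)\\&\ge\frac{2\eta}{1+\eta}\hat L-ChT^2-C\varepsilon_nT.\end{aligned}$$

For $h$ small enough in terms of $\eta$ and $\Lambda$, this yields $T\le C\varepsilon_n$.

*Extension to $\mathcal X$.* We conclude as for plug-in classifiers [3]. We have $\|\hat u_k-u_k\|_\infty\le\|\hat\nu\|+\varepsilon_n\le C\varepsilon_n$. Hence $\widehat{\mathcal P}_n$ uses only labels with regret at most $2C\varepsilon_n$. By Corollary 1(i), its excess risk is $O(\varepsilon_n^2)$, and it differs from $q^*$ on a set of mass $O(\varepsilon_n)$. The Rand distance is at most twice that mass. □
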